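# Regret $T^{4/7}$ Is Optimal for Two-armed Contextual Bandits with a Stateful Black-Box Fast-Rate Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Epoch-Greedy turns a supervised learner with complexity term $S$ into a contextual bandit algorithm with regret $O(T^{2/3}S^{1/3})$. We determine how far this can be improved for two arms and IID data. The learner is a black box with the localized (fast-rate) generalization bound of empirical risk minimization. It may be improper, and it may keep state between calls.

1. A new reduction, Epoch-Cover, has expected regret $O(T^{4/7}S^{3/7})$ with every such learner.
2. Every reduction making at most $Q$ calls has expected regret $\Omega(T^{4/7}S^{3/7})$ with some such learner, provided $c\ln(2QT)\le S\le T$ for a universal constant $c$. This holds however the reduction explores and reuses its data.

The learner in the lower bound uses its memory. The optimal exponent for memoryless learners remains open.

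## 1 Introduction

In a contextual bandit problem, a player repeatedly sees a context, pulls an arm, and observes only that arm's reward. The aim is to compete with the best hypothesis in a class $\mathcal H$. The analysis of Epoch-Greedy (Langford & Zhang, 2007) needs nothing from its learning step except a generalization bound. Any supervised learner can therefore be plugged in, including one that returns classifiers outside $\mathcal H$. The price is regret of order $T^{2/3}$, compared with $\sqrt T$ for Exp4 (Auer et al., 2002).

Langford and Zhang close by asking whether the ability to use data-dependent sample complexity bounds can be combined with the rate of Exp4. We study this question when such a bound is all that is known about the learner. We use the standard localized bound: on $n$ examples, the output $f$ trails each $h\in\mathcal H$ by
$$O\Big(\sqrt{S\Pr[f(x)\ne h(x)]/n}+S/n\Big).$$
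Empirical risk minimization (ERM) has this property with $S=\ln|\mathcal H|$, and it is the source of fast rates under low noise (Boucheron et al., 2005). We assume nothing about noise or realizability in the bandit problem.

**Prior Work.** Three lines of work are closest.

1. With an exact ERM oracle for a fixed finite class, Dudík et al. (2011) and Agarwal et al. (2014) obtain regret $\tilde O(\sqrt{T\ln|\mathcal H|})$ for two arms. Marinov (2026) obtains first-order bounds. These methods query the oracle adaptively on the same observations, which is safe because its answers lie in one small class. A generalization bound for each call does not give that protection.
2. Black-box *regression* guarantees suffice for $\sqrt T$ regret when the rewards are realizable (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022). Our lower bound shows that localized classification guarantees behave differently.
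3. Beygelzimer and Langford (2009) prove a lower bound for reductions to a stateful classification oracle. It concerns the dependence on the number of arms in offline, per-example reductions. The oracle lower bounds of Hazan and Koren (2016) concern adversarial data.

To our knowledge, the best earlier bounds in our model were the $O(T^{2/3}S^{1/3})$ of Epoch-Greedy and the statistical $\Omega(\sqrt{TS})$.

**What we do.** We improve both bounds until they meet, with no logarithmic gap.

1. Section 2 defines the model.
2. Section 3 gives the Epoch-Cover algorithm and its regret bound.
3. Section 4 constructs an example on which no reduction does better.

## 2 Contextual bandits with a localized learner

**Definition 2.1 (Problem and regret)** *In each round, $(x,r_0,r_1)\in\mathcal X\times[0,1]^2$ is drawn independently from a distribution $P$. The player sees $x$, pulls $a\in\{0,1\}$, and sees $r_a$. For $h:\mathcal X\to\{0,1\}$ let $R(h)=\mathbf E\,r_{h(x)}$. The regret of an algorithm $\mathcal B$ is*
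$$\Delta R(\mathcal B,\mathcal H,T)=\sup_{h\in\mathcal H}TR(h)-\mathbf E\sum_{t=1}^T r_{a_t,t}.$$

For a distribution $D$ on $\mathcal X\times\{-1,1\}$, put $A(f)=\mathbf E_D[yf(x)]$ and $d(f,h)=\Pr_D[f(x)\ne h(x)]$. Up to an additive constant, $A(f)$ is the accuracy of $f$.

**Definition 2.2 (Localized learner)** *A learner receives a labeled sample and returns a classifier $f:\mathcal X\to\{0,1\}$. It may randomize and remember earlier calls, but it sees nothing of the game except those calls. It is $S$-localized for $\mathcal H$, where $S\ge1$, if the following holds in every state. For all $D$, $n\ge1$, $h\in\mathcal H$ and $\lambda\in(0,1]$, its output on $n$ independent draws from $D$ satisfies*
$$\mathbf E\,[A(h)-A(f)]\le\lambda\,\mathbf E\,d(f,h)+\frac{S}{\lambda n}.\tag{1}$$

Optimizing $\lambda$ gives the bound displayed in the introduction, in expectation.

**Definition 2.3 (Reduction)** *A reduction is a bandit algorithm that knows $S$ and accesses $\mathcal H$ only through the learner. At any time it may submit any finite labeled sample, and it receives the whole output classifier. Its computation is unrestricted.*

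A submitted sample may contain repeated contexts, invented labels, or data used in earlier calls.

The next lemma is a standard PAC-Bayes argument (see Catoni, 2007). It covers ERM on a finite class, and also the learner of Section 4.

**Lemma 2.1** *Suppose that before each call a learner fixes a distribution $\mu$ on classifiers. It then returns a draw from a distribution $\nu$ with $\mathrm{KL}(\nu\|\mu)\le S$, whose mean training accuracy is at least that of every $h\in\mathcal H$. Then it is $S$-localized.*

**Proof** Fix $h$ and $\lambda$. For a fixed $f$, the variables $X_i=y_i(h(x_i)-f(x_i))$ have mean $A(h)-A(f)$ and second moment $d(f,h)$. Put
$$Z_f=\lambda\Big(n\big(A(h)-A(f)\big)-\lambda n\,d(f,h)-\sum_iX_i\Big).$$
Since $e^{-u}\le1-u+u^2$ on $[-1,1]$, we have $\mathbf Ee^{Z_f}\le1$. The Donsker–Varadhan and Jensen inequalities give
$$\mathbf E\,\mathbf E_{f\sim\nu}Z_f\le S+\ln\mathbf E\,\mathbf E_{f\sim\mu}e^{Z_f}\le S.$$
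By assumption $\mathbf E_{f\sim\nu}\sum_iX_i\le0$, and (1) follows. ∎

## 3 Exploration with the Epoch-Cover algorithm

Epoch-Greedy explores on all contexts alike. Epoch-Cover maintains an active region $W$ on which exploration is cheap, and eventually fixes ("freezes") its choice of arm elsewhere.

Each epoch fits a reference classifier $g$. It then repeatedly offers the learner a small bonus for disagreeing with $g$. The disagreements found stay active. On the remaining contexts, a good hypothesis rarely disagrees with $g$, so (1) allows an accurate final fit there. The bonus is adapted from Agarwal et al. (2014). Setting aside uncertain contexts to obtain fast rates is related to classification with abstention (Bousquet & Zhivotovskiy, 2021).

Given $g$ and $F\subseteq\mathcal X$, let $g\oplus F$ be $g$ with its values flipped on $F$. Write $P(F)=\Pr[x\in F]$ and
$$\gamma(F)=R(g\oplus F)-R(g),\qquad\gamma_b(F)=\gamma(F)+bP(F).$$
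These quantities are additive over disjoint sets. If the arm $a$ is uniformly random, then
$$w=(2r_a-1)\big(2I(a\ne g(x))-1\big)\in[-1,1]$$
has the same conditional mean given $x$ as $r_{1-g(x)}-r_{g(x)}$. This is the offset trick of Beygelzimer and Langford (2009).

We use two subroutines, with a bonus $b\in[-1,1]$. Each consumes $n$ unused rounds in which the arm was uniformly random on the input set.

- $\mathrm{Fit}(U,g,b,n)$. For each round with $x\in U$, draw a label $y\in\{-1,1\}$ with mean $(1-2g(x))(w+b)/2$. Call the learner on these examples, and return $\{x\in U:f(x)\ne g(x)\}$. If there are no examples, return $\emptyset$.
- $\mathrm{Check}(F,g,b,n)$. Return $F$ if $\hat\gamma=\frac1n\sum I(x\in F)(w+b)$ is nonnegative. Otherwise return $\emptyset$.

**Proposition 3.1** *Let $\lambda\in(0,1]$, $h\in\mathcal H$ and $B=\{x\in U:h(x)\ne g(x)\}$. Given their inputs, the output $F$ of Fit and the output $G$ of Check satisfy*
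$$\gamma_{b-\lambda}(B)\le\mathbf E\,\gamma_{b+\lambda}(F)+\frac{8S}{\lambda n},\tag{2}$$
$$\max\{0,\gamma_{b-\lambda}(F)\}\le\mathbf E\,\gamma_{b+\lambda}(G)+\frac2{\lambda n}.\tag{3}$$

**Proof** Input sets of probability zero are trivial. For (2), condition on the number $N$ of examples. They are IID, and their distribution satisfies
$$A(h)-A(f)=\frac{\gamma_b(B)-\gamma_b(F)}{2P(U)},\qquad d(f,h)\le\frac{P(B)+P(F)}{P(U)}.$$
Applying (1) with $\lambda/2$ gives
$$\gamma_{b-\lambda}(B)-\mathbf E[\gamma_{b+\lambda}(F)\mid N]\le\frac{8SP(U)}{\lambda(N+1)}.$$
This also holds for $N=0$, when the left side is at most $2P(U)$. Since $N$ is binomial, $\mathbf E[1/(N+1)]\le1/(nP(U))$, which proves (2).

For (3), let $e=|\hat\gamma-\gamma_b(F)|$ and $\zeta=(e-\lambda P(F))_+$. We have $\zeta\le e^2/(4\lambda P(F))$ and $\mathbf Ee^2\le4P(F)/n$, so $\mathbf E\zeta\le1/(\lambda n)$. Finally,
$$\gamma_{b+\lambda}(G)\ge\hat\gamma_+-\zeta\ge\max\{0,\gamma_{b-\lambda}(F)\}-2\zeta.\qquad∎$$

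> **Epoch-Cover$(T,S)$.** Set $W_1=\mathcal X$. In epoch $\ell=1,2,\dots$, put
> $$W=W_\ell,\quad\lambda=4^{-\ell},\quad K=\lceil(T\lambda^2/S)^{2/7}\rceil,\quad n=\lceil KS/\lambda^2\rceil.$$
>
> 1. Play $4Kn$ rounds, halting when the game ends. If $\ell=1$, pull uniformly random arms. Otherwise follow $\pi_{\ell-1}$ on $W_{\ell-1}$ and the frozen arms elsewhere. Steps 2–5 consume these rounds in disjoint blocks.
> 2. Let $g$ be the indicator of $\mathrm{Fit}(W,0,0,Kn)$.
> 3. Set $C_0=\emptyset$. For $i=1,\dots,K$, let $F_i=\mathrm{Fit}(W\setminus C_{i-1},g,2\lambda,n)$, $G_i=\mathrm{Check}(F_i,g,4\lambda,n)$ and $C_i=C_{i-1}\cup G_i$.
> 4. Draw $j$ uniformly from $\{0,\dots,K-1\}$. Put $C=C_j$ and $U=W\setminus C$. Let $\pi_\ell$ pull a uniformly random arm on $C$ and follow $g$ on $U$.
> 5. Let $F=\mathrm{Fit}(U,g,-\lambda/(2\sqrt K),Kn)$.
> 6. With probabilities proportional to $1$, $K^{-1/2}$ and $K^{-3/2}$ respectively, freeze $g\oplus F$ on $U$, or $g$ on $U$, or $g\oplus C_K$ on all of $W$. Let $W_{\ell+1}$ be the unfrozen part of $W$.

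Figure 1: Exploration on a shrinking region

Since $W_{\ell+1}\subseteq C$, arms are uniformly random on the active region, as the subroutines require.

**Theorem 3.1** *There is a universal constant $c_0$ such that, for every two-armed problem, every $T$, and every $S$-localized learner for $\mathcal H$,*
$$\Delta R(\text{Epoch-Cover},\mathcal H,T)\le c_0T^{4/7}S^{3/7}.$$
*The same bound holds for the regret up to any earlier round. The algorithm makes $O((T/S)^{2/7})$ calls and uses each observation at most once.*

Restarting with horizons $1,2,4,\dots$ gives the following.

**Corollary 3.1** *Under the same assumptions, regret $O(T^{4/7}S^{3/7})$ is attainable without knowing $T$.*

**Proof** (of the theorem) Fix $h\in\mathcal H$, and write $\Delta_U(f)=\mathbf E_P[(r_{h(x)}-r_{f(x)})I(x\in U)]$. Consider one completed epoch. Each subroutine's block is independent of its inputs and of the learner's state, given the earlier epochs. Thus Proposition 3.1 applies. Note that $S/(\lambda n)\le\lambda/K$.

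*The reference classifier.* Applying (2) to step 2 gives
$$\mathbf E\,\Delta_W(g)\le2\lambda+8\lambda/K^2\le10\lambda.\tag{4}$$

*The cover.* From now on $\gamma$ refers to this $g$. Let $B_i=\{x\in W\setminus C_{i-1}:h(x)\ne g(x)\}$. By (2) and (3),
$$\mathbf E\,\gamma_\lambda(B_i)\le\mathbf E\,\gamma_{5\lambda}(G_i)+10\lambda/K,\qquad\mathbf E\,\gamma_{5\lambda}(G_i)\ge-2\lambda/K.$$
The sets $G_i$ are disjoint. Summing the second inequality gives $\mathbf E\gamma(C_i)\ge-7\lambda$ for each $i$. Hence
$$\mathbf E\,\Delta_W(\pi_\ell)=\mathbf E\,[\Delta_W(g)-\gamma(C)/2]\le14\lambda.\tag{5}$$
Put $B=B_{j+1}$, so that $\gamma(B)=\Delta_U(g)$. Averaging the first inequality over $i$ gives
$$\mathbf E\,\Delta_U(g)\le-\lambda\,\mathbf EP(B)+\big(\mathbf E\gamma(C_K)+15\lambda\big)/K.\tag{6}$$

*Freezing.* Apply (2) to step 5, with $\lambda/(2\sqrt K)$ in place of $\lambda$:
$$\mathbf E\,\Delta_U(g\oplus F)\le\lambda K^{-1/2}\,\mathbf EP(B)+16\lambda K^{-3/2}.\tag{7}$$
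Also, by (4),
$$\mathbf E\,\Delta_W(g\oplus C_K)\le10\lambda-\mathbf E\gamma(C_K).\tag{8}$$
Add (7), (6) and (8) with weights $1$, $K^{-1/2}$ and $K^{-3/2}$. The terms $\mathbf EP(B)$ and $\mathbf E\gamma(C_K)$ cancel. The weights sum to at least one, so the region frozen in step 6 contributes expected regret at most $41\lambda K^{-3/2}$ in each round that uses its frozen arms.

*Summation.* Index the parameters by their epoch. By (5), a round of epoch $\ell\ge2$ has expected regret at most
$$56\lambda_\ell+41\sum_{i\ge1}\lambda_iK_i^{-3/2}.$$
This bound is trivial for $\ell=1$.

Let $\tau_\ell=T\lambda_\ell^2/S$. Then $K_\ell^{-3/2}\le\tau_\ell^{-3/7}$. Moreover, at most $32T\tau_\ell^{-3/7}$ rounds of epoch $\ell$ are played. For $\tau_\ell<1$ this is trivial, and otherwise it follows from $4Kn\le8K^2S/\lambda^2$ and $K\le2\tau_\ell^{2/7}$. The total regret is therefore at most
$$(56\cdot32+41)\sum_\ell\lambda_\ell T\tau_\ell^{-3/7}=1833\,T^{4/7}S^{3/7}\sum_\ell4^{-\ell/7}.$$
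The per-round bounds are nonnegative, so this also covers every prefix of the game.

Only completed epochs make calls. Each has $\tau_\ell\ge1$ and makes at most $K_\ell+2\le4\tau_\ell^{2/7}$ calls. These sum to $O((T/S)^{2/7})$. ∎

## 4 An example that defeats every reduction

Epoch-Cover spends new observations on each covering step. The next theorem shows that no way of reusing them improves its regret.

**Theorem 4.1** *There are universal constants $c_1,c_2>0$ such that the following holds whenever $Q\ge1$ and $c_1\ln(2QT)\le S\le T$. For every reduction $\mathcal B$ making at most $Q$ calls, there are a two-armed problem, a class with $\ln|\mathcal H|\le S$, and a stateful $S$-localized learner for $\mathcal H$ such that*
$$\Delta R(\mathcal B,\mathcal H,T)\ge c_2T^{4/7}S^{3/7}.$$
*The reduction may know $T$ and the context distribution. The class contains a hypothesis that picks an optimal arm in every context.*

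Here is the idea. Exploration is costly on a hidden half of the contexts. The other half consists of $K$ hidden cells, one of which offers a gain of $\delta$. The reduction has three options:

- Detect the gain directly, at cost about $SK/\delta^2$.
- Forgo the gain, at cost about $T\delta/K$.
- Make the learner disclose the cells, and explore cheaply inside them.

About $SK$ observations force one disclosure. Our learner absorbs the information in those observations, so the next disclosure needs new ones. The third option therefore costs about $SK^2$. Equating the three costs gives $T^{4/7}S^{3/7}$.

The absorbing update is inspired by private multiplicative weights (Hardt & Rothblum, 2010). The union bound in Section 4.4 is a description-length argument of the kind used by Dwork et al. (2015). Karbasi and Larsen (2024) use learners that conceal a random target to prove lower bounds for boosting.

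### 4.1 The bandit problem

Set
$$s=\lfloor S/14\rfloor,\quad J=\lfloor(T/s)^{2/7}\rfloor,\quad K=16J,\quad M=sJK,\quad\delta=\frac1{6\sqrt J}.$$
For $c_1$ large enough, we have $s\ge4096$ and $e^s\ge16(QK+1)$.

Contexts are uniform on $\mathcal X=\{1,\dots,8T^2\}$. Draw the following independently:

- for each $x$, a value $z(x)$, equal to $0$ with probability $1/2$ and to each $i\in\{1,\dots,K\}$ with probability $1/(2K)$;
- for each $x$, a fair bit $\xi(x)$;
- a uniform index $i_*\in\{1,\dots,K\}$.

Call $\{z=0\}$ the *background* and $\{z=i\}$ *cell $i$*. Let $h_i(x)=\xi(x)I(z(x)=i)$ and $\mathcal H=\{h_1,\dots,h_K\}$.

Arm 0 always pays $1/2$. Arm 1 pays a Bernoulli reward. Its mean is $1/4$ on the background, $1/2+\delta(2\xi(x)-1)$ on cell $i_*$, and $1/2$ on the other cells. Thus $h_{i_*}$ is optimal in every context.

### 4.2 Entropy balls

Represent a sample by $Y\in\mathbb R^{\mathcal X}$, where $Y(x)$ is the sum of the labels at $x$. Identify $f\in[0,1]^{\mathcal X}$ with the product distribution on classifiers whose mean is $f$. Its training score is $\langle f,Y\rangle$. The best score in the ball with center $p$ and radius $\rho$ is
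$$V(p,\rho)=\max\{\langle f,Y\rangle:\mathrm{KL}(f\|p)\le\rho\}.$$
For $p\in[0,1)^{\mathcal X}$, let $\mathcal U_p$ be the set of vectors in $[0,1]^{\mathcal X}$ that vanish wherever $p$ does. For $u\in\mathcal U_p$, put
$$\chi(u,p)=\sum_{x:\,p(x)>0}\frac{(u(x)-p(x))^2}{p(x)(1-p(x))}.$$

**Lemma 4.1** *Given $Y$, $p\in[0,1)^{\mathcal X}$ and $\rho>0$, there is a continuous concave function $\Lambda$ on $\mathcal U_p$ with two properties.*

1. *$\Lambda(u)\le(\chi(u,p)-\rho)/2$ for all $u\in\mathcal U_p$.*
2. *If a random $q\in\mathcal U_p$ has independent coordinates and mean $u$, then for every $\rho'\ge0$,*
$$\Pr[V(q,\rho')>V(p,\rho)]\le e^{\rho'+\Lambda(u)}.$$

**Proof** Write $V=V(p,\rho)$ and
$$\psi_u(\eta)=\sum_x\ln\big(1-u(x)+u(x)e^{\eta Y(x)}\big)=\max_f\big[\eta\langle f,Y\rangle-\mathrm{KL}(f\|u)\big].$$
For $u=p$, the maximizer is $f_\eta=pe^{\eta Y}/(1-p+pe^{\eta Y})$. Its score tends to $\max_{f\in\mathcal U_p}\langle f,Y\rangle$ as $\eta\to\infty$.

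Suppose first that $\mathrm{KL}(f_\eta\|p)<\rho$ for all $\eta\ge0$. Then $V$ equals this maximum. Every ball about $q$ lies in $\mathcal U_p$, so the event in property 2 is impossible. Take $\Lambda\equiv-\rho/2$.

Otherwise, continuity gives $\eta>0$ with $\mathrm{KL}(f_\eta\|p)=\rho$, and so $\psi_p(\eta)\le\eta V-\rho$. Take
$$\Lambda(u)=\psi_u(\eta/2)-\eta V/2,$$
which is continuous and concave. Cauchy–Schwarz in each coordinate gives $\psi_u(\eta/2)\le\frac12\psi_p(\eta)+\frac12\chi(u,p)$, proving property 1.

If $V(q,\rho')>V$, then $\psi_q(\eta/2)\ge\eta V/2-\rho'$. By independence, $\mathbf Ee^{\psi_q(\eta/2)}=e^{\psi_u(\eta/2)}$. Markov's inequality proves property 2. ∎

### 4.3 The learner

The learner knows $z$ and $\xi$. Its state consists of a set of *open* cells and a vector $v\in\Theta$. An element of $\Theta$ assigns to each context a probability vector on the three symbols $0,1,*$. The vector $v$ is the learner's guess at the rewards the reduction has seen, with $*$ meaning "not observed". Initially all cells are closed, and each $v(x)$ is the point mass at $*$.

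Suppose $j$ cells are open. For $\theta\in\Theta$, set $u_\theta(x)=0$ on the open cells, and elsewhere set
$$u_\theta(x)=\sum_{o\in\{0,1,*\}}\frac{\theta(x)_o}{2(K-j+K\beta_o)},\qquad(\beta_0,\beta_1,\beta_*)=(\tfrac32,\tfrac12,1).$$
Let $q_i=\frac12I(z=i)$. On a sample $Y$, the learner maximizes the training score over the following balls, breaking ties in favor of the earlier ball:

1. the *public ball*, with center $u_v$ and radius $12s$;
2. the *cell balls*, with centers $q_1,\dots,q_K$ and radius $4s$;
3. the hypotheses $h_1,\dots,h_K$, viewed as balls of radius zero.

It selects a maximizer in the winning ball by a fixed rule, and returns a classifier drawn from it.

The state changes only when the ball of a closed cell wins. In that case, let $\Lambda$ be given by Lemma 4.1 for $(Y,u_v,12s)$. The learner replaces $v$ by
$$v'=\arg\max_{\theta\in\Theta}\Big[\Lambda(u_\theta)-\frac{\|\theta-v\|^2}{2K}\Big],\tag{9}$$
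where the norm is Euclidean. It then opens the winning cell.

The $2K+1$ centers are fixed before each call. Apply Lemma 2.1 with $\mu$ their uniform mixture. Since $12s+\ln(2K+1)\le S$, the learner is $S$-localized for every $z$ and $\xi$.

**Lemma 4.2** *If at most $K/2$ cells are open, then for every $\theta\in\Theta$ the update (9) satisfies*
$$\Lambda(u_\theta)\le-6s+\frac{\|\theta-v\|^2-\|\theta-v'\|^2}{2K}.$$

**Proof** The three coefficients defining $u_\theta(x)$ lie in $[0.2/K,\,0.5/K]$, and the entries of $\theta(x)-v(x)$ sum to zero. Hence
$$(u_\theta(x)-u_v(x))^2\le3(0.15/K)^2\|\theta(x)-v(x)\|^2.$$
Outside the open cells, $u_v(1-u_v)\ge1/(10K)$. Thus $\chi(u_\theta,u_v)\le\|\theta-v\|^2/K$.

By property 1 of Lemma 4.1, the objective in (9) is therefore at most $-6s$ everywhere. It is $(1/K)$-strongly concave, because $\theta\mapsto u_\theta$ is linear. So its value at $\theta$ is at most $-6s-\|\theta-v'\|^2/(2K)$. ∎

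### 4.4 Few cells are opened

The contexts $x_1,\dots,x_T$ are distinct with probability at least $15/16$. From now on, condition on any such sequence.

The *reference run* is the game with $h_1,\dots,h_K$ deleted from the learner's list. It uses the same rewards and coins as the actual game, and depends on $\xi$ and $i_*$ only through the rewards.

Given $z$ and $i_*$, averaging over $\xi$ makes the rewards of arm 1 independent, with mean $1/4$ on the background and $1/2$ elsewhere. Hence the reference run and $z$ are jointly independent of $i_*$.

A *blind pull* is a pull of arm 1 on a context outside the currently open cells. Stop the run just after the $M$-th blind pull, the $J$-th opening, or round $T$, whichever comes first.

**Lemma 4.3** *In the reference run, each of the following events has probability at most $1/16$.*

- *(i) The run stops at the $J$-th opening.*
- *(ii) The run makes $M$ blind pulls by the stopping time, and fewer than $M/4$ of them are in the background.*

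**Proof** Even a call that opens no cell can leak information about closed cells. We remove this dependence by fixing the openings in advance.

A *script* is a list of at most $J$ pairs (call number, cell), with increasing call numbers and distinct cells. There are at most $(QK+1)^J\le e^{sJ}/16$ scripts. In the *scripted run*, the learner acts at each listed call as if the listed cell had won. At all other calls it considers only the public ball and the balls of open cells. The stopping rule is unchanged. If a script lists exactly the openings of the stopped reference run, the two runs coincide.

Fix a script. Let the history comprise all coins, the rewards observed so far, and the membership of the open cells. Let $\theta(x)$ be the point mass at the observed reward if there has been a blind pull at $x$, and at $*$ otherwise.

Given the coins, a history imposes a separate constraint at each context. The values $z(x)$ are therefore conditionally independent. Suppose $j$ cells are open, $x$ is outside them, and $\theta(x)$ is the point mass at $o$. For every closed cell $i$, Bayes' rule gives
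$$\Pr[z(x)=i\mid\text{history}]=\frac1{K-j+K\beta_o}.\tag{10}$$
So, given the history, $q_i$ has independent coordinates and mean $u_\theta$.

*Event (i).* Let $\Lambda_l$ be the value of $\Lambda(u_\theta)$ at the $l$-th listed call. It is determined by the history before that call is answered. Let $I_l$ indicate that this call is reached and that the listed cell's ball strictly beats the public ball. By Lemma 4.1, the conditional mean of $I_l$ is at most $e^{4s+\Lambda_l}$. Taking unreached factors to be zero, we get
$$\mathbf E\prod_{l=1}^JI_l\,e^{-4s-\Lambda_l}\le1.\tag{11}$$

The potential $\|\theta-v\|^2/(2K)$ starts at zero and stays nonnegative. A blind pull changes $\theta$ at one context, so it raises the potential by at most $1/K$. If all $J$ listed calls are reached, summing Lemma 4.2 gives
$$\sum_{l=1}^J\Lambda_l\le-6sJ+M/K=-5sJ.$$
By (11), all $I_l$ equal one with probability at most $e^{-sJ}$. Event (i) requires this for some script, and a union bound gives $1/16$.

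*Event (ii).* Just before a blind pull, its context has symbol $*$. By (10), it lies in the background with conditional probability $K/(2K-j)\ge1/2$. By conditional independence, this remains true given the values of $z$ at all earlier blind pulls. Azuma's inequality bounds the probability of (ii) in the scripted run by $e^{-M/8}\le e^{-sJ}$. A union bound over scripts finishes the proof. ∎

### 4.5 The regret bound

**Proof** (of Theorem 4.1) Consider four more events in the reference run.

- (iii) Cell $i_*$ is opened by the stopping time.
- (iv) More than $16M/K$ blind pulls fall in cell $i_*$ by the stopping time.
- (v) Neither (iii) nor (iv) occurs, but $\langle h_i,Y\rangle>V(q_i,4s)$ for some $i$ at some call up to the stopping time.
- (vi) When the run is continued through round $T$, fewer than $T/(8K)$ rounds have both $z(x_t)=i_*$ and $a_t\ne\xi(x_t)$.

The index $i_*$ is uniform and independent of $z$ and the run. So (iii) has probability at most $J/K=1/16$. By Markov's inequality, (iv) also has probability at most $1/16$.

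For (v), condition on $z$, $i_*$ and the history before a call. The bits $\xi(x)$ are independent. They are fair except at contexts in cell $i_*$ where arm 1 has been pulled, and there their means are $1/2\pm\delta$. As long as (iii) and (iv) have not occurred, there are at most $16M/K$ such contexts. The conditional mean $u$ of any $h_i$ then satisfies
$$\chi(u,q_i)\le4\delta^2\cdot16M/K\le2s.$$
Lemma 4.1, with $p=q_i$, $\rho=4s$ and $\rho'=0$, bounds the conditional probability of $\langle h_i,Y\rangle>V(q_i,4s)$ by $e^{-s}$. Hence (v) has probability at most $QKe^{-s}\le1/16$.

For (vi), the bit $\xi(x_t)$ is still fair when $a_t$ is chosen, even given $z$, $i_*$ and the bits at earlier contexts. The count is therefore binomial with parameters $T$ and $1/(4K)$. By Chebyshev's inequality, (vi) has probability at most $16K/T\le256/s\le1/16$.

Thus, with probability at least $\frac{15}{16}\cdot\frac{10}{16}>\frac12$, the contexts are distinct and none of (i)–(vi) occurs. On this event no $h_i$ wins a call, so the actual game equals the reference run up to the stopping time.

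Charge each round the difference between the mean rewards of $h_{i_*}(x_t)$ and $a_t$ at $x_t$. The charges are always nonnegative, and their expected sum is the regret. On the event above there are two cases.

- The run stops at the $M$-th blind pull. The charges total at least $M/16=sJ^2\ge T^{4/7}s^{3/7}/4$.
- The run completes round $T$. The charges total at least $\delta T/(8K)=T/(768J^{3/2})\ge T^{4/7}s^{3/7}/768$.

Averaged over $(z,\xi,i_*)$, the regret is at least $T^{4/7}s^{3/7}/1536$. Some fixed choice of $(z,\xi,i_*)$ does at least as badly, and $s\ge S/15$. ∎

The class in this example is small, but the theorem does not rely on $S$ overstating its complexity. Add $s$ contexts of probability zero, and add the indicators of all their subsets to $\mathcal H$. Let the learner consider these fixed hypotheses in the actual, reference and scripted runs. There are now at most $e^{2s}$ centers, so the learner is still $S$-localized and the proof is unchanged. Both $\ln|\mathcal H|$ and the VC dimension are then of order $S$.

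## 5 Conclusion

With two arms, a localized generalization bound is enough to improve Epoch-Greedy's regret from $T^{2/3}S^{1/3}$ to $T^{4/7}S^{3/7}$. If the learner may be improper and stateful, no reduction with $Q$ calls improves this further in the range $c_1\ln(2QT)\le S\le T$. In this model, the rate of Exp4 cannot be combined with the freedom to plug in any learner.

Two questions remain open. Our upper bound is proved only for two arms, and we do not know whether the exponent changes with three or more. Our lower bound uses the learner's memory. For memoryless localized learners, Theorem 3.1 still gives $T^{4/7}$, but careful reuse of observations might do better.
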